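# On Sharp Necessary Conditions for the Trackability of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacinoglu, Sun and Uysal stated a necessary condition for tracking an integer-valued process with bounded $m$-th error moment. It compares a functional of the information density, with parameters $0<\rho\le m$ and $q>\rho+1$, to a Rényi entropy of the source. We find the least value of this functional that permits tracking, up to an additive constant, for all $m,\rho>0$, all $q>\rho+1$ and every source law on a complete separable metric space. The value is an explicit function of the probabilities of balls, which we call the tracking entropy. For sources that append one base-$b$ digit per step, with arbitrarily dependent digits, a randomized causal encoder with a finite alphabet attains it. For i.i.d. digits, it has a single-letter growth rate. As a consequence, the earlier Rényi bound holds at each time, up to a constant, when $q\le\rho+2-\rho/m$, and has counterexamples for every larger $q$.

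## I. Introduction

An estimator that follows an unstable process must keep receiving information about it. When the error is measured by a moment, rare periods of poor information can dominate, so mutual information does not fully describe what the estimator needs. For unstable linear systems observed through a channel, this led Sahai and Mitter to anytime capacity [2].

Bacinoglu, Sun and Uysal [1] studied the question for a general source $X_t$ and observation process $Y_t$, through the quantity

$$
J_{\rho,q}(X;Y)=-\frac1\rho\log \mathbb E\Big[\mathbb E\big[e^{-\frac\rho q i(X;Y)}\,\big|\,Y\big]^q\Big],\tag{1}
$$

where $i$ is the information density. Their main theorem assumes that $X_t$ is integer-valued, that $|X_t|\le c_t$ with $\log\log c_t=o(t)$, and that $Y_t$ has a finite alphabet. It asserts that a bounded $m$-th error moment requires

$$
\liminf_{t\to\infty}\frac1tJ_{\rho,q}(X_t;Y_{1:t})\ \ge\ \limsup_{t\to\infty}\frac1tH_{\frac{q-1}{q-\rho-1}}(X_t)\tag{2}
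$$

for all $\rho\in(0,m]$ and $q>\rho+1$. The argument builds on Arikan's guessing inequality [3]. We ask for the best possible right-hand side. The one in (2) turns out to be too small in some cases and too large in others.

Related bounds appear in estimation and quantization. Esposito, Vandenbroucque and Gastpar [4] bound Bayesian risk using Sibson information of order above one and the largest probability of a ball. Kreitmeier and Linder [5] study deterministic quantizers under a Rényi entropy constraint, for scalar densities at high resolution. Kreitmeier [6] relates that problem to small-ball probabilities for Gaussian measures. Quantization dimensions of singular measures are treated in [7], [8]. Here the source law and the observation kernel are arbitrary, and the bounds match without passing to a limit.

The paper establishes the following.

- We replace the Rényi entropy in (2) by a *tracking entropy* $T_{\rho,m}$ (Theorem 1). The new condition needs no growth, integrality or alphabet assumption, allows every $\rho>0$, and for $q>\rho+1$ loses only $O(1)$ instead of $o(t)$.
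- For every sequence of marginal laws, some trackable pair of processes meets the condition within $O(1)$ (Theorem 2). For base-$b$ sources, a randomized causal encoder with a finite alphabet does so (Theorem 3). We compute the resulting rate for i.i.d. digits (Theorem 4).
- We determine the parameters for which the Rényi bound of [1] is valid (Theorem 5 and Corollary 1). At $q=\rho+1$, we strengthen its bound on Gallager's function (Corollary 2).

## II. System Model

Let $X_t$ take values in a complete separable metric space $(\mathcal X,d)$, and let $B(x,r)$ denote the closed ball. Integer-valued sources are regarded as sources in $\mathcal X=\mathbb R$. Each $Y_t$ takes values in a standard Borel space. Logarithms are natural, and $O(1)$ means bounded in $t$. The Rényi entropy is $H_\alpha(X)=\frac1{1-\alpha}\log\sum_xP_X(x)^\alpha$, with $H_\infty(X)=-\log\max_xP_X(x)$.

**Definition 1** (after [1])**.** Given $m>0$, we call $\{X_t\}$ *order $m$ moment trackable* based on $\{Y_t\}$ if some measurable estimates $\hat X_t=f_t(Y_{1:t})\in\mathcal X$ satisfy $\sup_t\mathbb E[d(X_t,\hat X_t)^m]<\infty$.

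For a pair $(X,Y)$, write $\mu=P_X$. Let $g_y$ be the density, with respect to $\mu$, of the absolutely continuous part of $P_{X|Y=y}$. We set $i(x;y)=\log g_y(x)$, and $i=+\infty$ on the singular part. For $q\ge\rho+1$, (1) becomes

$$
e^{-\rho J_{\rho,q}(X;Y)}=\mathbb E\Big[\Big(\int g_Y^{1-\rho/q}\,d\mu\Big)^q\Big].\tag{3}
$$

If the posterior given $y$ is $\mu$ conditioned on a set $\Gamma$ of positive probability, then

$$
\Big(\int g_y^{1-\rho/q}\,d\mu\Big)^q=\mu(\Gamma)^\rho.\tag{4}
$$

For discrete variables, $\rho J_{\rho,\rho+1}(X;Y)$ equals Gallager's function

$$
E_0(\rho,P_{Y|X},P_X)=-\log\sum_y\Big(\sum_xP_X(x)P_{Y|X}(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
$$

**Definition 2.** For $m,\rho>0$ and $h\ge0$, let

$$
r(x,h)=\max\{r\ge0:\ \mu(B(x,r))\ge e^{-h}r^{m/\rho}\}.
$$

The *tracking entropy* of $X$ is

$$
T_{\rho,m}(X)=\sup\{h\ge0:\ \mathbb E[r(X,h)^m]\le1\}.\tag{5}
$$

The map $(x,r)\mapsto\mu(B(x,r))$ is upper semicontinuous, and every admissible radius is at most $e^{\rho h/m}$. Hence the maximum exists and $r(\cdot,h)$ is upper semicontinuous. Also, $r(x,0)\le1$ and $r(x,h)\uparrow\infty$ as $h\uparrow\infty$. Therefore $0\le T_{\rho,m}(X)<\infty$ for every law.

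To interpret the definition, suppose that an observation leaves a ball $B$ of radius $r$ unresolved. It contributes $\mu(B)^\rho$ to (3) and about $r^m$ to the error. The radius $r(x,h)$ is the largest one at which this trade is worthwhile at the price $e^{-\rho h}$.

## III. Main Results

### A. Necessary Conditions for Trackability

For $q>\rho+1$, put

$$
\kappa=2^{q-\rho}\Big(\frac{q-\rho}{q-\rho-1}\Big)^\rho,\qquad\text{and let}\qquad \phi(u)=u-\log(1+u).
$$

**Theorem 1.** *Let $m,\rho>0$, and suppose that $\mathbb E[d(X_t,\hat X_t)^m]\le K$ for all $t$, where $\hat X_t=f_t(Y_{1:t})$. Then, for every $t$ and every $q>\rho+1$,*

$$
J_{\rho,q}(X_t;Y_{1:t})\ge T_{\rho,m}(X_t)-\frac1\rho\log\big[\kappa(1+2^mK)\big].\tag{6}
$$

*At $q=\rho+1$,*

$$
J_{\rho,\rho+1}(X_t;Y_{1:t})\ge \phi\big(T_{\rho,m}(X_t)\big)-\frac1\rho\log(2+2^mK).\tag{7}
$$

*Proof.* See Appendix A. ∎

The constants depend neither on the source nor on the space. The proof measures an error by the prior probability of the points that are at least as close to the estimate. A rank variable of this kind is used in lossy coding by Elkayam and Feder [9]. The next lemma applies to it the Hölder argument behind the moment-entropy inequalities of [3], [10].

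**Lemma 1.** *Let $\hat X=f(Y)$ and $Z=\mu\big(B(\hat X,d(X,\hat X))\big)$. For $q>\rho+1$ and $\delta\in(0,1]$,*

$$
e^{-\rho J_{\rho,q}(X;Y)}\le\kappa\,\mathbb E[Z^\rho],\qquad
e^{-\rho J_{\rho,\rho+1}(X;Y)}\le\big(\mathbb E[Z^\rho]+\delta^\rho\big)\Big(1+\log\frac1\delta\Big)^\rho.
$$

*Proof.* See Appendix B. ∎

### B. Tightness of the Necessary Conditions

Like (2), the bound (6) depends on the source only through its marginal laws. Among such bounds it is optimal, up to a constant, for every sequence of laws.

**Theorem 2.** *Fix $m>0$, laws $\mu_1,\mu_2,\dots$ on $\mathcal X$, and positive numbers $\rho_1,\rho_2,\dots$ (for example, all positive rationals). There are independent pairs $(X_t,Y_t)$ with $X_t\sim\mu_t$, and estimates with $\mathbb E[d(X_t,\hat X_t)^m]\le3^m/4$, such that*

$$
J_{\rho_k,q}(X_t;Y_{1:t})\le T_{\rho_k,m}(X_t)+\frac{\log(5\cdot2^k)}{\rho_k}
$$

*for all $t$, all $k$ and all $q\ge\rho_k+1$.*

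*Proof.* See Appendix C. ∎

This optimality does not make the condition sufficient for a prescribed pair. If $X_t=\pm t$ with equal probabilities and nothing is observed, then $J_{\rho,q}=0$ and $T_{\rho,m}(X_t)\le\log2$, yet tracking fails.

Theorem 2 and the results below rest on a packing lemma, proved by a Vitali-type greedy selection.

**Lemma 2.** *If $h>T_{\rho,m}(X)$, there are finitely many disjoint Borel sets $C_j$, points $x_j$ and radii $r_j\ge2^{-1/m}$ such that*

$$
C_j\subseteq B(x_j,3r_j),\qquad \mu(C_j)\ge e^{-h}r_j^{m/\rho},\qquad \sum_j\mu(C_j)r_j^m\ge\frac14.\tag{8}
$$

*Proof.* See Appendix D. ∎

In Theorem 2, we were free to choose the dependence across time and the observation alphabet. For the following class, the source process can be prescribed and the alphabet can be finite.

**Definition 3.** For an integer $b\ge2$, a *base-$b$ source* is a process

$$
S_0=0,\qquad S_t=bS_{t-1}+W_t,
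$$

where the digits $W_t\in\{0,\dots,b-1\}$ have an arbitrary joint law.

The rate-$R$ source of [1] is the case $b=2^R$ with i.i.d. uniform digits.

**Theorem 3.** *Let $\{S_t\}$ be a base-$b$ source and let $m,\rho>0$. There is a process $\{Y_t\}$ on an alphabet of size $2(1+b+b^2)$ with the following properties.*

1. *Each $Y_t$ is a function of $S_t$ and of a random variable $U$ independent of the source.*
2. *Some estimates $\hat S_t=f_t(Y_{1:t})$ satisfy $\mathbb E|S_t-\hat S_t|^m\le2/(1-b^{-m})$ for all $t$.*
3. *For all $t$ and all $q\ge\rho+1$,*
$$
\big|J_{\rho,q}(S_t;Y_{1:t})-T_{\rho,m}(S_t)\big|\le c,
$$
*where $c$ depends only on $b$, $m$ and $\rho$.*

*Proof.* See Appendix E. ∎

**Theorem 4.** *Let $\{S_t\}$ be a base-$b$ source whose digits are i.i.d. copies of $W$, and let $m,\rho>0$. Then $T_{\rho,m}(S_t)=\tau t+O(1)$, where $\tau$ is as follows. If $\rho H_\infty(W)\ge m\log b$, then $\tau=(m/\rho)\log b$. Otherwise $\tau=H_\beta(W)$, where $\beta\in(1,\infty)$ is the unique solution of*

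$$
\frac1{\beta-1}+\frac{H_\beta(W)}{m\log b}=\frac1\rho.\tag{9}
$$

*Proof.* See Appendix F. ∎

The correct Rényi order thus depends on the source. Equation (9) is analogous to the implicit equations for quantization dimensions in [7], [8].

### C. Conditions in Terms of Rényi Entropy

An order that is valid for all lattice sources can be extracted from the tracking entropy.

**Theorem 5.** *Let $X$ take values in $\mathbb Z^n\subset\mathbb R^n$, with the maximum norm, and let $0<\rho\le m/n$. Define $\alpha^*\in(1,\infty]$ by*

$$
\frac1{\alpha^*-1}=\frac1\rho-\frac nm.
$$

*Then*

$$
T_{\rho,m}(X)\ge H_{\alpha^*}(X)-n\log(6+2^{1/m})-\frac{\log4}\rho.
$$

*Proof.* See Appendix G. ∎

For $n=1$ and $\rho<m$, the same order governs companding quantizers under an entropy constraint of order $1+\rho$ [5, Corollary 4.11]. We can now determine the range of validity of (2).

**Corollary 1.** *Let $0<\rho\le m$, $q>\rho+1$ and $\alpha=(q-1)/(q-\rho-1)$.*

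*(a) If $q\le\rho+2-\rho/m$, every integer-valued process that is order $m$ moment trackable based on $\{Y_t\}$ satisfies*

$$
J_{\rho,q}(X_t;Y_{1:t})\ge H_\alpha(X_t)-O(1).
$$

*(b) If $q>\rho+2-\rho/m$, there is an integer-valued process with $0\le X_t<2^t$, order $m$ moment trackable based on a process with $14$ symbols, for which*

$$
\lim_{t\to\infty}\frac1tJ_{\rho,q}(X_t;Y_{1:t})<\lim_{t\to\infty}\frac1tH_\alpha(X_t).
$$

*Proof.* Take $n=1$. Since $1/(\alpha-1)=(q-\rho-1)/\rho$, the condition in (a) is equivalent to $\alpha\ge\alpha^*$. Part (a) follows from Theorems 1 and 5, because $H_\alpha$ is nonincreasing in $\alpha$.

For (b), let $X_t$ be the base-2 source with i.i.d. digits and $\Pr(W=0)=\frac12+\eta$. Observe it through the encoder of Theorem 3. By Theorem 4, the two limits are $H_\beta(W)$ and $H_\alpha(W)$. As $\eta\downarrow0$, the inequalities $H_\infty(W)\le H_\beta(W)\le\log2$ and (9) give $\beta\to\alpha^*>\alpha$. Hence $\beta>\alpha$ for small $\eta>0$. The Rényi entropy of a biased, nondegenerate bit is strictly decreasing in its order, so $H_\beta(W)<H_\alpha(W)$. ∎

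The example in (b) meets every hypothesis of [1, Theorem 1], so that theorem is false as stated. For $\rho=m$, it fails for every $q>m+1$. The error lies between (38) and (39) in [1, Appendix A], where the expectation of a product of two functions of $Y_{1:t}$ is split into separate factors.

In the range (a), inequality (2) follows whenever $H_\alpha(X_t)/t$ converges. Some such assumption is needed. Let the $Y_t$ be i.i.d. fair bits, let $X_t$ have binary expansion $Y_{1:t}$ for even $t$, and let $X_t=0$ for odd $t$. Tracking is then perfect, while (2) reads $0\ge\log2$.

Even in the range (a), Theorem 1 is strictly stronger than the Rényi bound. Suppose that $\rho\le m$ and that the digits are i.i.d. and not uniform on their support. Then (9) gives $\beta<\alpha^*$, so $T_{\rho,m}(S_t)-H_{\alpha^*}(S_t)$ grows linearly in $t$.

### D. Lower Bounds on Gallager's Function

**Corollary 2.** *Let a base-$b$ source with i.i.d. digits be order $m$ moment trackable based on a discrete process $\{Y_t\}$. For every $\rho>0$, with $\tau$ as in Theorem 4,*

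$$
\liminf_{t\to\infty}\frac1{\rho t}E_0(\rho,P_{Y_{1:t}|S_t},P_{S_t})\ge\tau.\tag{10}
$$

*For each $\rho$, the encoder of Theorem 3 attains equality.*

*Proof.* Combine (7) with Theorem 4. For equality, use Theorem 3 with $q=\rho+1$. ∎

For $\rho=m$, the corresponding bound [1, eq. (17)] has $H_\infty(W)$ in place of $\tau$. The two agree for uniform digits. That is the only case used for the anytime capacity bound in [1], which is therefore unaffected by Corollary 1(b).

As an example, take $b=2$, $m=\rho=2$ and $\Pr(W=0)=0.9$. Then $\beta\approx3.54$, and the exact rate is $\tau\approx0.212$ bits. The bound $H_\infty(W)$ gives only $0.152$ bits, whereas (2) with $q=4$ would demand $H_3(W)\approx0.227$ bits.

Finally, the logarithmic loss in (7) cannot be removed in general.

**Proposition 1.** *For every $m>0$, there are integer-valued pairs $(X,Y)$ with $\mathbb E|X-Y|^m=\frac12$ and $T_{m,m}(X)$ arbitrarily large, such that*

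$$
J_{m,m+1}(X;Y)\le\phi\big(T_{m,m}(X)\big)+c_m,
$$

*where $c_m$ depends only on $m$.*

*Proof.* See Appendix H. ∎

## IV. Conclusion

For $q>\rho+1$ and given marginal laws, the least value of $J_{\rho,q}$ compatible with order $m$ moment tracking is the tracking entropy, up to a constant. For base-$b$ sources, requiring a randomized causal encoder with a finite alphabet changes this value by at most a constant. At $q=\rho+1$, our bounds for a general law differ by $\log(1+T_{\rho,m})+O(1)$, and Proposition 1 shows that the lower one can be attained.

## Appendix

### A. The Proof of Theorem 1

Fix $t$. Write $X=X_t$, $Y=Y_{1:t}$, $\hat X=\hat X_t$, $T=T_{\rho,m}(X)$ and $\Delta=d(X,\hat X)$. The triangle inequality gives $B(\hat X,\Delta)\subseteq B(X,2\Delta)$. For every $r>\max\{2\Delta,r(X,h)\}$, Definition 2 therefore yields

$$
Z^\rho\le\mu(B(X,r))^\rho<e^{-\rho h}r^m.
$$

Letting $r$ decrease to this maximum,

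$$
Z^\rho\le e^{-\rho h}\big(2^m\Delta^m+r(X,h)^m\big).
$$

Take expectations, and let $h$ tend to $T$ within the set in (5). This gives

$$
\mathbb E[Z^\rho]\le e^{-\rho T}(1+2^mK).
$$

The first inequality of Lemma 1 now gives (6). The second, with $\delta=e^{-T}$, gives (7).

### B. The Proof of Lemma 1

Fix $y$, and put

$$
\gamma=q-\rho\ge1,\qquad a_y=\mathbb E[Z^\rho\mid Y=y],\qquad z(x)=\mu\big(B(f(y),d(x,f(y)))\big).
$$

Under $\mu$, the variable $z$ is the distribution function of $d(\cdot,f(y))$ evaluated at $d(\cdot,f(y))$ itself. Hence $\mu\{z\le u\}\le u$ for $u\in[0,1]$. It follows that $\int\psi(z)\,d\mu\le\int_0^1\psi(u)\,du$ for every bounded nonincreasing $\psi$.

For $\delta>0$, let $w=\max\{z,\delta\}$, and write

$$
g_y^{\gamma/q}=(g_yw^\rho)^{\gamma/q}(w^{-\gamma})^{\rho/q}.
$$

Hölder's inequality with exponents $q/\gamma$ and $q/\rho$ gives

$$
\begin{aligned}
\Big(\int g_y^{\gamma/q}d\mu\Big)^q
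&\le\Big(\int g_yw^\rho d\mu\Big)^\gamma\Big(\int w^{-\gamma}d\mu\Big)^\rho\\
&\le(a_y+\delta^\rho)^\gamma\Big(\int_0^1\max\{u,\delta\}^{-\gamma}du\Big)^\rho.
\end{aligned}\tag{11}
$$

The second step also uses that the measure $g_y\,d\mu$ is dominated by $P_{X|Y=y}$.

If $\gamma>1$, the last integral is at most $\delta^{1-\gamma}\gamma/(\gamma-1)$. Thus (11) is at most $\kappa\delta^\rho$ whenever $\delta^\rho>a_y$. Let $\delta^\rho\downarrow a_y$ and average over $y$, using (3).

If $\gamma=1$ and $\delta\le1$, the integral equals $1+\log(1/\delta)$. Averaging (11) over $y$ gives the second inequality.

### C. The Proof of Theorem 2

First fix one law $\mu$ and one $\rho$. Let $T$ be the tracking entropy, and apply Lemma 2 with $e^{-\rho h}=\frac45e^{-\rho T}$. Put

$$
\epsilon=\Big(4\sum_j\mu(C_j)r_j^m\Big)^{-1}\le1.
$$

Toss a coin, independent of $X$, with heads probability $\epsilon$. If it shows heads and $X\in C_j$, the observation is the label $j$ and the estimate is $x_j$. In all other cases, the observation and the estimate are $X$ itself. Labels are taken to be distinct from points of $\mathcal X$.

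The error moment is at most $\epsilon\sum_j\mu(C_j)(3r_j)^m=3^m/4$. The label $j$ has probability $\epsilon\mu(C_j)$ and posterior $\mu(\cdot\mid C_j)$. Keeping only these observations in (3), and using (4) and (8),

$$
e^{-\rho J_{\rho,q}}\ge\epsilon\sum_j\mu(C_j)^{1+\rho}\ge\epsilon e^{-\rho h}\sum_j\mu(C_j)r_j^m=\frac{e^{-\rho T}}5.
$$

Next, draw an index $k$ with probability $2^{-k}$, independently of $X$. Use the construction for $\rho_k$, and include $k$ in the observation. The error bound is unchanged, and the lower bound on (3) at $\rho_k$ loses a factor $2^{-k}$.

Finally, do this independently for each $\mu_t$. The posterior of $X_t$ given $Y_{1:t}$ is then its posterior given $Y_t$, which proves the theorem.

### D. The Proof of Lemma 2

Since $\mathbb E[r(X,h)^m]>1$, the set $\{x:r(x,h)^m\ge\frac12\}$ contributes more than $\frac12$ to this expectation. By inner regularity, it contains a compact set $A_1$ with

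$$
\int_{A_1}r(x,h)^m\,d\mu(x)>\frac12.
$$

While $A_j$ is nonempty, choose $x_j\in A_j$ maximizing the upper semicontinuous function $r(\cdot,h)$, and put

$$
r_j=r(x_j,h),\qquad G_j=\{x\in A_j:d(x,x_j)<3r_j\},\qquad A_{j+1}=A_j\setminus G_j.
$$

Each $A_j$ is compact. The centres lie in $A_1$ and are at least $3\cdot2^{-1/m}$ apart, so the procedure stops after finitely many steps. The sets $G_j$ partition $A_1$, and $r(\cdot,h)\le r_j$ on $G_j$. Hence $\sum_j\mu(G_j)r_j^m>\frac12$.

The balls $B_j=B(x_j,r_j)$ are also disjoint, since $d(x_i,x_j)\ge3r_i>r_i+r_j$ for $i<j$. By Definition 2, $\mu(B_j)\ge e^{-h}r_j^{m/\rho}$.

Call $j$ *good* if $\mu(G_j)\ge\mu(B_j)$. Then

$$
\frac12<\sum_{j\text{ good}}\mu(G_j)r_j^m+\sum_j\mu(B_j)r_j^m.
$$

One of the two sums exceeds $\frac14$. The corresponding family, either the good sets $G_j$ or all the balls $B_j$, satisfies (8).

### E. The Proof of Theorem 3

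The encoder parses the digits by a threshold rule, in the spirit of Tunstall coding [11] and of the adaptive partitions in [8]. Let $\pi_k$ be the probability of the realized word $W_{1:k}$, with $\pi_0=1$. For $\theta>0$, define

$$
V_k=\pi_k^\rho\, b^{mk},\qquad N(\theta)=\min\{k\ge0:V_k\ge\theta\},\qquad D(\theta)=\mathbb E\big[b^{-mN(\theta)}\big],
$$

where $\min\emptyset=\infty$ and $b^{-\infty}=0$. The function $D$ is nonincreasing and $D(1)=1$. Also $D(\theta)\le1/\theta$, because $V_k\le b^{mk}$.

Put $a_t=b^{-mt}/28$. Let $\theta_t$ be the largest of $1,2,4,\dots$ with $D(\theta_t)\ge a_t$, so that

$$
D(2\theta_t)<a_t\le D(\theta_t).\tag{12}
$$

*Step 1: a lower bound on the tracking entropy.* Let $\mu$ be the law of $S_t$, and let $c_1=\max\{b,2^{1/m}\}$. We claim that

$$
e^{-\rho T_{\rho,m}(S_t)}\le2\cdot7^\rho c_1^m\,\theta_tb^{-mt}.\tag{13}
$$

It suffices to bound $\lambda=e^{-\rho h}$ by the right-hand side for each $h>T_{\rho,m}(S_t)$. This is immediate if $\lambda\le b^{-mt}$.

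Otherwise, the radii in Lemma 2 satisfy $r_j^m\le1/\lambda<b^{mt}$. Let $\ell_j=b^{t-k_j}$ be the least of $1,b,\dots,b^t$ that is at least $r_j$. Then $r_j\le\ell_j\le c_1r_j$.

The first $k_j$ digits partition $\{0,\dots,b^t-1\}$ into blocks of $\ell_j$ consecutive integers. The set $C_j$ has diameter at most $6\ell_j$, so it meets at most seven blocks. One of them, $I_j$, satisfies $\mu(C_j\cap I_j)\ge\mu(C_j)/7$. On the event $\{S_t\in I_j\}$,

$$
V_{k_j}=\mu(I_j)^\rho\, b^{mt}\ell_j^{-m}\ge7^{-\rho}c_1^{-m}\lambda b^{mt}=:\theta.
$$

On this event, therefore, $N(\theta)\le k_j$ and $b^{-mN(\theta)}\ge r_j^mb^{-mt}$. The sets $C_j\cap I_j$ are disjoint, so

$$
D(\theta)\ge b^{-mt}\sum_j\mu(C_j\cap I_j)r_j^m\ge a_t.
$$

By (12), $\theta<2\theta_t$, which proves (13).

*Step 2: the encoder.* Let $U$ be uniform on $[0,1]$ and independent of the source. Define

$$
\epsilon_t=\frac{a_t}{D(\theta_t)}\le1,\qquad \xi_t=\mathbb 1\{U\le\epsilon_t\},\qquad
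\Theta_t=\begin{cases}\theta_t,&\xi_t=1,\\2\theta_t,&\xi_t=0.\end{cases}
$$

The sequence $\Theta_t$ is nondecreasing. Indeed, either $\theta_{t+1}\ge2\theta_t$, or else $\theta_{t+1}=\theta_t$ and $\epsilon_{t+1}<\epsilon_t$.

Set $N_0=M_0=0$ and

$$
N_t=\min\{N(\Theta_t),t\},\qquad M_t=\min\{N_t,M_{t-1}+2\}.
$$

Given $U$, the $N_t$ are nondecreasing stopping times of the digit sequence, with $N_t\le t$. Consequently $0\le M_t-M_{t-1}\le2$.

The output $Y_t$ consists of the bit $\xi_t$ and the word $W_{M_{t-1}+1:M_t}$, which has length $0$, $1$ or $2$. This gives the stated alphabet size. Since $S_t$ determines $W_{1:t}$, property 1 holds.

*Step 3: the error.* By (12),

$$
\mathbb E\big[b^{m(t-N_t)}\big]\le1+b^{mt}\big(\epsilon_tD(\theta_t)+D(2\theta_t)\big)\le2.
$$

Unrolling the recursion gives $M_t=\min_{0\le s\le t}\{N_s+2(t-s)\}$, that is,

$$
t-M_t=\max_{0\le s\le t}\{(s-N_s)-(t-s)\}.
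$$

The estimator knows $W_{1:M_t}$ and replaces the remaining digits by zeros. Its error is less than $b^{t-M_t}$. Hence

$$
\mathbb E|S_t-\hat S_t|^m\le\sum_{s=0}^tb^{-m(t-s)}\,\mathbb E\big[b^{m(s-N_s)}\big]\le\frac2{1-b^{-m}}.
$$

*Step 4: the information.* The bits $\xi_{1:t}$ are independent of the source and are part of $Y_{1:t}$. Given these bits, $Y_{1:t}$ is a function of $S_t$. The posterior of $S_t$ is therefore $\mu$ conditioned on a set $\Gamma=\Gamma(Y_{1:t})$. By (4),

$$
e^{-\rho J_{\rho,q}(S_t;Y_{1:t})}=\mathbb E[\mu(\Gamma)^\rho],
$$

which does not depend on $q$.

Given $\xi_{1:t}$, every digit sequence that begins with the realized word $W_{1:N_t}$ produces the same $N_1,\dots,N_t$, and hence the same $Y_{1:t}$. Thus $\mu(\Gamma)\ge\pi_{N_t}$.

On $\{\xi_t=1\}$ we have $N_t\le N(\theta_t)$. Since $\pi_k$ is nonincreasing, this gives $\pi_{N_t}^\rho\ge\theta_tb^{-mN(\theta_t)}$, also when $N(\theta_t)=\infty$. It follows that

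$$
e^{-\rho J_{\rho,q}(S_t;Y_{1:t})}\ge\epsilon_t\theta_tD(\theta_t)=\theta_ta_t.
$$

Combining this with Theorem 1 at $q=\rho+2$ and with (13),

$$
\theta_ta_t\le e^{-\rho J_{\rho,q}(S_t;Y_{1:t})}\le c_2\,e^{-\rho T_{\rho,m}(S_t)}\le c_3\,\theta_ta_t,\tag{14}
$$

where $c_2$ and $c_3$ depend only on $b$, $m$ and $\rho$. This proves property 3.

### F. The Proof of Theorem 4

We keep the notation of Appendix E. By (14),

$$
\rho\,T_{\rho,m}(S_t)=mt\log b-\log\theta_t+O(1).\tag{15}
$$

If $\rho H_\infty(W)\ge m\log b$, then $V_k\le1$ for all $k$. Hence $D(2)=0$ and $\theta_t=1$, and the claim follows.

Otherwise, the left-hand side of (9) is continuous and strictly decreasing in $\beta$, from $+\infty$ to $H_\infty(W)/(m\log b)<1/\rho$. So (9) has a unique solution. Put $\tau=H_\beta(W)$ and $u=(\beta-1)/\rho$. Then (9) reads

$$
(\beta-1)\tau=(u-1)m\log b.\tag{16}
$$

Let $P$ be the law of $W$. Then $Q(w)=P(w)^\beta e^{(\beta-1)\tau}$ is a probability mass function with the same support. By (16), the likelihood ratio of $Q$ to $P$ on the first $k$ digits is $V_k^ub^{-mk}$.

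Under i.i.d. digits with law $Q$, the process $\log V_k$ is a random walk. Its drift is positive, because

$$
u\,\mathbb E_Q[\log V_1]=\sum_wQ(w)\log\frac{Q(w)}{P(w)}+m\log b>0.
$$

Thus $N(\theta)$ is finite $Q$-almost surely. Changing measure on each event $\{N(\theta)=k\}$ and summing over $k$ gives

$$
D(\theta)=\mathbb E_Q\big[V_{N(\theta)}^{-u}\big].
$$

Since $V_0=1$ and $V_k\le b^mV_{k-1}$, we have $\theta\le V_{N(\theta)}\le b^m\theta$ for $\theta\ge1$. Therefore

$$
(b^m\theta)^{-u}\le D(\theta)\le\theta^{-u}.
$$

Together with (12), this gives $\log\theta_t=(mt/u)\log b+O(1)$. Substituting in (15) and using (16),

$$
\rho\,T_{\rho,m}(S_t)=\frac{u-1}u\,mt\log b+O(1)=\rho\tau t+O(1).
$$

### G. The Proof of Theorem 5

Fix $h>T_{\rho,m}(X)$, apply Lemma 2, and put $c_0=6+2^{1/m}$. The number $n_j$ of lattice points in $C_j$ is at most $(6r_j+1)^n\le(c_0r_j)^n$. Hence

$$
\frac{\mu(C_j)}{n_j}\ge e^{-h}c_0^{-n}\,r_j^{m/\rho-n}.\tag{17}
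$$

If $\rho=m/n$, some point has probability at least $e^{-h}c_0^{-n}$. Thus $H_\infty(X)\le h+n\log c_0$.

If $\rho<m/n$, then $(m/\rho-n)(\alpha^*-1)=m$. Jensen's inequality within each $C_j$, followed by (17) and (8), gives

$$
\sum_xP_X(x)^{\alpha^*}\ge\sum_j\mu(C_j)\Big(\frac{\mu(C_j)}{n_j}\Big)^{\alpha^*-1}\ge\frac14\big(e^{-h}c_0^{-n}\big)^{\alpha^*-1}.
$$

Since $1/(\alpha^*-1)\le1/\rho$, we obtain $H_{\alpha^*}(X)\le h+n\log c_0+(\log4)/\rho$. In both cases, let $h\downarrow T_{\rho,m}(X)$.

### H. The Proof of Proposition 1

Let $X$ be uniform on $\{1,\dots,2L\}$, and put $\Lambda=\sum_{k=1}^L1/k$. Let $Y=X+\Xi$, where $\Xi$ is independent of $X$ and

$$
\Pr(\Xi=k)=\frac{k^{-1-m}}{2\Lambda},\qquad 1\le k\le L,
$$

with the remaining mass at $0$. Then $\mathbb E[\Xi^m]=\frac12$.

For each $y\in\{L+1,\dots,2L\}$, all noise values $1,\dots,L$ are possible. Keeping only these terms in Gallager's function,

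$$
e^{-mJ_{m,m+1}(X;Y)}\ge L\Big(\frac{\Lambda}{2L}(2\Lambda)^{-\frac1{1+m}}\Big)^{1+m}=\frac14\Big(\frac\Lambda{2L}\Big)^m.
$$

Since $\Lambda\ge\log(L+1)$, this gives $J_{m,m+1}(X;Y)\le\phi(\log 2L)+c$, with $c$ depending only on $m$.

By Theorem 5, $T_{m,m}(X)\ge\log 2L-c'$, with $c'$ depending only on $m$. In particular, $T_{m,m}(X)\to\infty$ as $L\to\infty$. The function $\phi$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, so $\phi(\log2L)\le\phi(T_{m,m}(X))+c'$. This proves the proposition.
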